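# When Small Bags Suffice: Characterizing Efficient Subgraph GNNs via Cycle Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Subgraph GNN processes one marked copy of the input graph per node, and its higher-order variants process one per tuple. Coarsening-based Subgraph GNNs reduce this cost by marking whole clusters. This leaves open when a small bag can compute everything that the full bag computes. We answer this question for all subgraph-closed graph classes.

The answer is given by the *cycle hub number* $h_r(G)$. Every GNN with polynomial layers, of any order, is computed exactly by a fixed network on $h_r(G)^{O(1)}$ subgraphs with node and edge marks. Conversely, matching one simple node-based Subgraph GNN on all subgraphs of $G$ forces the product of bag size, width and depth to be $\Omega(h_r(G)^{1/2r})$. This lower bound is unconditional and covers every discrete selection policy.

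Constant bags therefore suffice exactly when the cycle hub numbers are bounded, and once they match node-based models they match all higher orders. The condition lies strictly between bounded expansion and nowhere denseness. On classes of bounded expansion, including planar and minor-free graphs, a partition into constantly many numbered clusters is enough.

## 1 Introduction

Subgraph GNNs [4, 23] go beyond message passing by running a network on a *bag* of marked copies of a graph. On $n$ nodes the full bag has $n$ members, and the bag of order $k$ has $n^k$ [17]. Several methods keep only a few of these copies [5, 13, 17, 19].

Bar-Shalom, Eitan, Frasca and Maron [3] proposed a different remedy, called CS-GNN. It coarsens the graph into $T$ super-nodes and lets each subgraph mark a whole super-node. For constant $T$ its layers have linear cost, and it performs well in experiments. However, the theorems in [3] that compare it with full-bag models use at least $n$ super-nodes. The regime that motivates the method is left open: *on which graphs can a few subgraphs replace the full bag with no loss?*

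**Our approach.** Marking a node lets a network recognize that a walk has returned to its start. Many nodes can share a subgraph, provided that walks starting at different ones are never confused. We measure how far this is possible by giving each node a short list of *hubs*, so that every short cycle contains a hub listed by all of its nodes. Such lists let us cut open all the cycles of a computation, leaving trees that message passing can evaluate.

The main step is the converse. From an arbitrary efficient model, whose bags need have no combinatorial meaning, we extract short hub lists.

**Contributions.** We prove (1) that constantly many clusters reproduce higher-order GNNs on every class of bounded expansion; (2) an upper bound on the bag size for every graph, polynomial in its cycle hub number; (3) a polynomially matching lower bound, which allows all the symmetry-based updates of [3]; and (4) characterizations of the subgraph-closed classes that admit bags of constant size and of size $n^{o(1)}$.

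## 2 Related work

**Efficient Subgraph GNNs.** Learned and centrality-based policies mark a few nodes per subgraph [5, 13, 17, 19]. Random probes mark all nodes at once and recover closed-walk counts in expectation [16]. Probing the classes of a distance coloring is a known technique in numerical linear algebra [21], but the number of classes grows with the maximum degree. Our constructions are exact and allow unbounded degree.

**Sparse graphs.** First-order queries take linear time on classes of bounded expansion [10, 15]. The closest predecessor of Theorem 4.1 is due to Toruńczyk [22], who compiles weighted sum–product expressions into linear-size circuits on these classes. Blin et al. [6] give distributed algorithms with logarithmic round overhead. Theorem 4.1 is a counterpart for anonymous networks of constant depth, and its proof uses the neighborhood covers of [12]. Hardness beyond nowhere dense classes is known under complexity assumptions [7, 10]. We are not aware of an earlier characterization of the constant-cost regime. Our lists are modeled on hub labels for shortest paths [8].

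**Lower bounds.** Loukas [14] derived width–depth bounds from distributed computing, and [6] gives a $\tilde\Omega(\sqrt n)$ round bound for detecting $6$-cycles in $2$-degenerate graphs. These results concern specially constructed graphs, whereas a characterization must handle every class. We combine smooth communication arguments in the style of Abelson [1] with the leading-term argument that Sawin and Tao [18] used for slice rank. The latter applies because cycle tensors are tight in the sense of Strassen [20]. We also use color coding [2].

## 3 Preliminaries

**Notation.** Graphs $G=(V,E)$ are finite, simple and undirected, with $n=|V|$ and adjacency matrix $A$. An *input* on $G$ consists of real node features $X$ and real edge features $W$. We write $[P]$ for the indicator of a statement $P$, and $[m]=\{1,\dots,m\}$ for an integer $m$.

**The models to be matched.** A *polynomial GNN* is an expression with at most one free node variable. It is built from real constants and the atoms
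$$X_c(x),\qquad A(x,y),\qquad W_c(x,y),\qquad [x=y]$$
by addition, multiplication and summation $\sum_x$ over nodes. Here $c$ indexes a coordinate, and $W$ vanishes on non-edges. The *depth* of the expression is the nesting depth of its sums. Vector outputs are treated coordinatewise.

This is the tensor language of [11]. It includes full-bag Subgraph GNNs with binary marking, invariant graph networks and folklore GNNs of all orders, whenever their layers are polynomial. A *continuous GNN* may also apply arbitrary continuous functions.

**Bags.** A *bag* has $T$ rows. Row $i$ consists of a super-node $S_i\subseteq V$, node marks $\mu_i(v)$, and edge marks $\mu_i(u,v)$ on ordered adjacent pairs. The bag also specifies a coarse graph on its rows. Edge marks generalize the edge-deletion policies of [4].

A *cluster bag* is a numbered partition of $V$, with $\mu_i(v)=([v\in S_i],i)$ and no edge marks.

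**Networks.** A *network* starts from $\mathcal X^0(i,v)=(X(v),\mu_i(v))$ and applies $L\ge1$ layers
$$
\begin{aligned}
\mathcal X^{t+1}(i,v)=f^t\Big(\mathcal X^t(i,v),\ &\sum_{u\sim v}m^t\big(\mathcal X^t(i,v),\mathcal X^t(i,u),W(u,v),\mu_i(u,v)\big),\\
&\sum_{j\sim i}\tilde m^t\big(\mathcal X^t(i,v),\mathcal X^t(j,v)\big),\quad \sum_{j,u}g^t\big(\mathcal X^t(j,u),z(i,v,j,u)\big)\Big).
\end{aligned}
\tag{1}
$$
The three sums are the horizontal, vertical and symmetry-based updates of [3]. The label $z$ records $[i=j]$, $[u=v]$, the sizes of $S_i$, $S_j$ and $S_i\cap S_j$, and the memberships of $u,v$ in $S_i,S_j$. Thus (1) includes the entire equivariant basis of [3].

Node outputs are read from $\mathcal X^L$. Graph outputs have the form $\rho\big(\sum_i\rho'(\sum_v\mathcal X^L(i,v))\big)$. The *width* $d$ bounds the dimension of all messages and of the states after each layer. A network is *polynomial* if all its functions are.

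A *model* is a network together with a policy that selects a bag of at most $T$ rows. Its *load* is $B=TdL$. For fixed $d$ and $L$, message passing has constant load and the full bag has load $\Theta(n)$.

**Sparse classes.** Given a linear order on $V$, let $\mathrm{WReach}_s[v]$ be the set of nodes $u$ that are the minimum of some $v$–$u$ path of length at most $s$. The *weak coloring number* $\mathrm{wcol}_s(G)$ is the minimum over all orders of $\max_v|\mathrm{WReach}_s[v]|$. A class has *bounded expansion* if and only if each $\mathrm{wcol}_s$ is bounded on it [24]. Examples are bounded-degree classes and all classes that exclude a minor [15].

A subgraph-closed class is *nowhere dense* if, for every $\kappa\ge1$, it omits the graph obtained from some clique by replacing every edge with a path of $\kappa$ edges. On such a class $\mathrm{wcol}_s(G)\le n^{o(1)}$ for each $s$ [15].

## 4 The bag size needed to match the full bag

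**Overview.** Section 4.1 treats cluster bags on sparse classes. Section 4.2 introduces cycle hubs and bounds the bag size on every graph. Section 4.3 states the converse, which is our main result. All proofs are in Appendix B.

### 4.1 Constantly many clusters

**Theorem 4.1 (Clusters replace the full bag).** *Let $q,w\ge1$ and $L=2^{q+1}+1$. One can assign to each graph $G$ with $\mathrm{wcol}_L(G)\le w$ a cluster bag with at most $w2^w$ rows, so that the following holds. For every polynomial GNN $\Phi$ of depth at most $q$, a single polynomial network with $L$ layers computes $\Phi$ from these bags, on all such graphs and all inputs.*

The partition need not be equivariant. The output is nevertheless exactly invariant or equivariant, because it equals $\Phi$. On a class of bounded expansion the forward pass takes $O(n)$ operations, and a suitable order can be found in linear time, at the price of a larger constant $w$ [9].

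Neither the bag nor the number of layers depends on the degree of $\Phi$. This allows us to pass to non-polynomial layers.

**Corollary 4.2 (Continuous layers).** *Use the same graphs and bags, and let $\Phi$ be a continuous GNN of depth at most $q$.*

1. *Any two inputs separated by $\Phi$ are separated by an $L$-layer network whose output is invariant (equivariant, for node outputs).*
2. *Suppose that the features lie in a compact set and that every aggregation in $\Phi$ is a mean over all nodes or over a neighborhood. Then, for each $\varepsilon>0$, one network with $L+1$ layers approximates $\Phi$ within $\varepsilon$ on these graphs, uniformly in $n$.*

### 4.2 Cycle hubs

**Definition 4.3 (Cycle hub number).** For $r\ge3$, let $h_r(G)$ be the least $h$ for which there are lists $R(v)\subseteq V$, with $v\in R(v)$ and $|R(v)|\le h$, such that every cycle $C$ of length at most $r$ satisfies
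$$V(C)\cap\bigcap_{v\in V(C)}R(v)\neq\emptyset .$$
A node in this intersection is a *hub* of $C$.

Taking the least node of each cycle as its hub gives $h_r\le\mathrm{wcol}_{\lfloor r/2\rfloor}$. The hub number can be much smaller. For example, it equals $1$ whenever the girth exceeds $r$.

**Theorem 4.4 (Few hubs give small bags).** *For every polynomial GNN $\Phi$ there are integers $r,c$ and a polynomial network with the following property. Every graph $G$ has a bag of $h_r(G)^c$ rows on which the network computes $\Phi$ for all inputs. The marks are bit vectors of fixed length.*

### 4.3 The lower bound

For node features $X_0,\dots,X_{r-1}$ and scalar edge weights, define the *cycle task*
$$
\Psi_r=(\Phi_3,\dots,\Phi_r),\qquad
\Phi_\ell=\sum_{v_0,\dots,v_{\ell-1}}\ \prod_{i\in\mathbb Z_\ell}X_i(v_i)\,W(v_i,v_{i+1}).
$$
An $r$-layer node-based Subgraph GNN computes $\Psi_r$ with no communication between subgraphs. It propagates the indicator of the marked node and reads the result at that node.

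The network must be restricted in some way, since an arbitrary function can pack a whole input into one real number. Call a map $g$ *piecewise $C^1$* if there are countably many $C^1$ maps $g_k$ with $g(a)\in\{g_1(a),g_2(a),\dots\}$ for every $a$. This class is closed under composition. It includes the usual activations, division and thresholds.

A model *solves* $\Psi_r$ on $G$ if it meets either of the following conditions.

- **Real regime.** The functions of the network are piecewise $C^1$, and its output equals $\Psi_r$ on every input. The policy is an arbitrary map from inputs on $G$ to a countable set of bags.
- **Word regime.** The functions are arbitrary, and the bag does not depend on $W$. On inputs with binary node features and weights in $[n^6]$, all coordinates of messages and final states are integers in $[-n,n]$. Any two such inputs with different values of $\Psi_r$ receive different outputs.

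The model may depend on $G$, and the policy need not be computable. In the real regime the policy may inspect the features, so learned discrete policies are covered. In the word regime the model only has to match the separating power of $\Psi_r$.

**Theorem 4.5 (Small bags give few hubs).** *Let $r\ge3$ and $B\ge1$ be integers. If $\Psi_r$ is solved on every subgraph of $G$ by some model of load at most $B$, then*
$$h_r(G)\le(4r^2B)^{2r}.$$

## 5 Consequences

We use these theorems to answer four questions. *(Q1) When do constant bags suffice? (Q2) When do bags of size $n^{o(1)}$ suffice? (Q3) Is the answer to Q1 one of the standard sparsity conditions? (Q4) Is it necessary to mark large sets?*

**Corollary 5.1 (Characterization).** *For a subgraph-closed class $\mathcal C$, the following are equivalent.*

1. *For each $r$, the task $\Psi_r$ is solved on $\mathcal C$ with bounded load.*
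2. *For each $r$, the number $h_r$ is bounded on $\mathcal C$.*
3. *Each polynomial GNN is computed on $\mathcal C$ by one polynomial network, on bags of bounded size that depend only on the graph.*

*The equivalence also holds with "bounded" replaced by "polylogarithmic in $n$", or by "$n^{o(1)}$".*

In particular, a class on which small bags match node-based Subgraph GNNs also has small bags for every higher order.

**Corollary 5.2 (A gap).** *Let $\mathcal C$ be subgraph-closed. If $\mathcal C$ is nowhere dense, bags of size $n^{o(1)}$ suffice for every polynomial GNN. Otherwise some $\Psi_r$ needs load $\Omega(\sqrt n)$ on infinitely many graphs of $\mathcal C$. On balanced complete tripartite graphs, $\Psi_3$ needs load at least $n/36$.*

At fixed width and depth, the full bag is therefore optimal on general graphs, up to a constant factor.

**Proposition 5.3 (An intermediate threshold).** *Among subgraph-closed classes, bounded expansion implies bounded cycle hub numbers, which implies nowhere denseness. Neither implication can be reversed.*

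**Proposition 5.4 (Large super-nodes are necessary).** *Suppose that all super-nodes have size at most $k$, that node marks encode membership in or distance to the super-node, and that there are no edge marks. Then counting the triangles at each node needs at least $n/(9k)$ rows on some $2$-regular graphs, at any width and depth.*

On the same graphs, Theorem 4.1 needs only constantly many clusters. This confirms that marking sets, as proposed in [3], can save a factor of order $n$ over selecting nodes.

## 6 Conclusions

Up to a polynomial, the cycle hub number determines how far the bag of a Subgraph GNN can be shrunk without loss. It remains open to find the optimal exponents, to treat approximate computation in the lower bound, and to decide whether hub-based bags work well in training.

**Limitations.** The constants are large, and our bags are not those produced by spectral clustering. Theorem 4.1 uses numbered clusters and Theorem 4.4 uses edge marks, and both go beyond the implementation in [3]. The load does not account for constructing the bag. The lower bound uses edge weights and passes to subgraphs, so the characterization applies to subgraph-closed classes.

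# Appendix

Appendix A defines patterns, used for the upper bounds, and rings, used for the lower bound. Appendix B contains the proofs, in the order of the main text.

## A Basic Definitions

**Definition A.1 (Pattern).** A *pattern* is a connected simple graph $F$ with a root $o$. Each vertex $a$ carries a weight function $\alpha_a$ on the nodes of $G$. Each edge $ab$, taken in a fixed direction, carries a weight function $\beta_{ab}$ on ordered adjacent pairs. Set
$$
P_F(v)=\sum_{\substack{\phi\in\mathrm{Hom}(F,G)\\ \phi(o)=v}}\ \prod_a\alpha_a(\phi a)\prod_{ab}\beta_{ab}(\phi a,\phi b).
$$
A *mask* is a $\{0,1\}$-valued factor in a weight function.

To *open* a cycle of $F$ at a vertex $a$, take one cycle edge at $a$ and reattach that end to a new leaf $a'$ of weight $1$, keeping the edge weight. The pattern stays connected. If the masks force $\phi(a')=\phi(a)$ in every nonzero term, then opening preserves $P_F$.

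**Definition A.2 (Ring).** For $s\ge2$, an *$s$-ring* $H$ consists of disjoint finite sets $V_i$ and edge layers $E_i\subseteq V_i\times V_{i+1}$, for $i\in\mathbb Z_s$. A *tour* is a sequence $(v_i)_{i\in\mathbb Z_s}$ with $(v_i,v_{i+1})\in E_i$ for all $i$.

Let $\ell_i\ge1$ be integers with sum $\ell\ge3$. Replacing each edge $e\in E_i$ by a path $Q_e$ with $\ell_i$ edges and new interior nodes gives a graph. We call it a *realization of $H$ of length $\ell$*.

**Definition A.3 (Types and roots).** Each edge layer is assigned one of three types:

- *forward*, which requires that each vertex of $V_i$ lies in at most one edge of $E_i$;
- *backward*, which requires the same of each vertex of $V_{i+1}$;
- *free*, which requires nothing.

We write $J$ for the set of indices of the free layers. The set $V_i$ is a *source* if $E_{i-1}$ is backward and $E_i$ is forward. The ring is *rooted* if it has no source, $J\ne\emptyset$, and the requirements above hold with "exactly one".

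In a rooted ring, deleting the free layers splits the sets $V_i$ into $|J|$ consecutive *blocks*. Inside a block, all forward layers precede all backward layers, so they all point towards one set $V_i$. Following them takes each vertex $v$ of the block to a unique vertex $\mathrm{root}(v)$ of that set. Every tour through $v$ contains $\mathrm{root}(v)$, and a tour is determined by its free edges.

A rooted ring is *reduced* if distinct edges $(u,v)$ of any one free layer have distinct pairs $(\mathrm{root}(u),\mathrm{root}(v))$.

## B Proofs

### B.1 Proofs of Section 4.1

**Lemma B.1 (Normal form).** *A polynomial GNN of depth at most $q$ is a polynomial in finitely many quantities $P_F(v)$ and $\sum_uP_F(u)$, with only the latter in the graph-level case. The weights of each $F$ are monomials in the features, and $F$ has no path on $2^{q+1}$ vertices.*

*Proof.* Rename the bound variables apart and multiply out. Each term becomes a sum, over its bound variables, of a product of atoms. Join two variables if they occur in a common atom.

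Joined variables are ancestor and descendant in the forest of scopes. This forest has at most $q+1$ levels, with the free variable on top. A path has a unique highest vertex, and removing it leaves at most two paths on fewer levels. By induction on the number of levels, every path has fewer than $2^{q+1}$ vertices.

Contract the edges that come from equality atoms, which does not increase the maximum length of a path. Discard terms containing $A(x,x)$ or $W_c(x,x)$, as they vanish. Merge parallel edges by multiplying their weights. Finally, factor each term over its connected components. ∎

If $F$ is a tree of depth $D$, then $D$ horizontal updates compute $P_F$. Indeed, the subtree below a vertex $a$ satisfies
$$
P_a(v)=\alpha_a(v)\prod_{b\text{ child of }a}\ \sum_{u\sim v}\beta_{ab}(v,u)\,P_b(u).
\tag{2}
$$
It therefore suffices to turn patterns into trees.

*Proof of Theorem 4.1.*

**Step 1: the clusters.** Fix an order witnessing $\mathrm{wcol}_L(G)\le w$. Color the nodes greedily in increasing order by $\chi:V\to[w]$, so that $\chi(v)$ differs from the colors of all other nodes in $\mathrm{WReach}_L[v]$. Put
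$$C_u=\{v:u\in\mathrm{WReach}_{2^q}[v]\},\qquad U_i=\bigcup_{\chi(u)=i}C_u .$$
The node $u$ is the minimum of $C_u$.

If $u<u'$ have the same color, then $C_u$ and $C_{u'}$ are disjoint and non-adjacent. Otherwise a walk of length at most $2\cdot2^q+1=L$ with minimum $u$ would lead from $u'$ to $u$, contradicting the choice of $\chi$. Hence:

$(*)$ A connected subset of $U_i$ lies in a single $C_u$ with $\chi(u)=i$, and $u$ is the only node of color $i$ in $C_u$.

Partition $V$ according to the pair $(\chi(v),\{i:v\in U_i\})$. Number the parts by a fixed enumeration of the $w2^w$ possible pairs.

**Step 2: opening the cycles.** Let $F$ be a pattern from Lemma B.1 with a cycle $a_0\dots a_{\ell-1}$, so that $\ell<2^{q+1}$. For every homomorphism $\phi$ there is exactly one color $i$ such that the image of the cycle lies in $U_i$ and contains a node of color $i$.

For existence, let $u$ be the minimum of the image. Every node of the image reaches $u$ within $2^q$ steps inside the image, so the image lies in $C_u$. For uniqueness, $(*)$ shows that the node of color $i$ must be the minimum of the image.

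Split $P_F$ according to $i$ and to the first index $k$ with $\chi(\phi a_k)=i$. Each part is described by node masks that depend only on cluster numbers. In part $(i,k)$, open the cycle at $a_k$ and give the new leaf the mask $[\chi=i]$. In a nonzero term, the opened cycle maps to a walk in $U_i$ whose ends both have color $i$. By $(*)$ the ends coincide, so the value of the part is unchanged.

Repeat this step. Each repetition lowers the cyclomatic number, and all remaining cycles are cycles of the original $F$. In the end $P_F$ is a sum of tree patterns, each of which is a spanning tree of $F$ with additional leaves. Their depth is at most $2^{q+1}-1$. The trees, and their masks as functions of the cluster number, depend only on $F$ and $w$.

**Step 3: the network.** In the first layer, a symmetry-based update sends to each $(i,v)$ the number $j$ with $v\in S_j$. Every mask is a polynomial in $j$, by interpolation. The next $2^{q+1}-1$ layers evaluate all the trees by (2), in parallel channels.

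For node outputs, the last layer forms $\sum_{j,u}[u\in S_j]P_F(u)=\sum_uP_F(u)$ and applies the polynomial from Lemma B.1. For graph outputs, the pooling does the same. ∎

*Proof of Corollary 4.2.* (1) On two fixed inputs, each continuous function in $\Phi$ is evaluated at finitely many points. Replace it by an interpolating polynomial and apply Theorem 4.1.

(2) By induction, every subexpression takes values in a compact set that does not depend on the graph. Means do not increase uniform errors. On a compact neighborhood of these sets, each continuous function is uniformly continuous and is uniformly approximated by polynomials. A second induction therefore gives an expression with polynomial functions and the same means that is within $\varepsilon$ of $\Phi$ on all graphs.

This expression is a polynomial GNN of depth at most $q$ once $1/n$ and $1/\max(1,\deg v)$ are added as node features. One extra layer computes these features, and Theorem 4.1 applies. ∎

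### B.2 Proofs of Section 4.2

*Proof of Theorem 4.4.* Let $r\ge3$ bound the number of vertices of the patterns given by Lemma B.1, and let $h=h_r(G)$. Enumerate each hub list without repetition as $R_1(v)=v,R_2(v),\dots$

Consider a cycle $a_0\dots a_{\ell-1}$ of a pattern, with $\ell\le r$, and a homomorphism $\phi$. Let $\eta_k$ indicate that $\phi(a_k)\in R(\phi a_i)$ for all $i$. Then
$$
\eta_k=\sum_{\substack{p\in[h]^{\mathbb Z_\ell}\\ p_k=1}}\ \prod_{i\in\mathbb Z_\ell}\big[R_{p_i}(\phi a_i)=R_{p_{i+1}}(\phi a_{i+1})\big],
\tag{3}
$$
where a bracket with an undefined entry is $0$. Each bracket is an edge mask.

Either $\phi$ identifies two vertices of the cycle, or the image is a cycle of $G$ and has a hub. Therefore
$$
\prod_{k<k'}\big(1-[\phi a_k=\phi a_{k'}]\big)\ \prod_k(1-\eta_k)=0 .
$$
Expanding this identity writes $1$ as a signed sum of nonempty products of equality indicators and factors $\eta_k$. Insert this sum into $P_F$, substitute (3), and absorb the masks into the edge weights. There are two kinds of terms.

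- If a term contains equalities, identify the corresponding vertices. Discard the term if a loop appears, and merge parallel edges.
- Otherwise the term contains the masks of some $\eta_k$. Open the cycle at $a_k$. The chain of masks forces $R_1(\phi a_k)=R_1(\phi a_k')$, that is, $\phi a_k=\phi a_k'$. The value is preserved.

Call a vertex *old* if it was not created by opening. Only old vertices lie on cycles, so cycle lengths remain at most $r$. Both operations decrease the number of old vertices plus the number of edges between them. The recursion thus terminates, with
$$P_F=\sum_K\pm\sum_{p\in[h]^{c_K}}P_{K,p}.$$
The finite list of trees $K$, the signs and the integers $c_K$ depend only on $F$. The index $p$ and the hub lists enter only through the edge masks.

Let $c$ be the largest $c_K$ over all patterns. Index the rows by $p\in[h]^c$ and put $S_p=V$. For each $K$, the edge marks of row $p$ list the masks given by the first $c_K$ entries of $p$. A node mark switches $K$ on exactly when all the remaining entries equal $1$.

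A fixed polynomial network evaluates the trees in every row by (2). Symmetry-based updates, or the pooling, then sum over rows and nodes, and Lemma B.1 gives $\Phi$. ∎

For $\Psi_r$ this construction also works in the word regime. All its values are then integers of size $n^{O(1)}$. Sending their signed base-$n$ digits increases the width by a constant factor.

### B.3 Proofs of Section 4.3

The first lemma turns a model into a sparse set of edges that meets all tours. The second applies it repeatedly to obtain hubs.

**Lemma B.2 (Sparse transversal).** *Let $H$ be a reduced rooted ring with $|J|\ge2$, and let $G'$ be a realization of length $\ell\le r$. Suppose that a model of load at most $B$ solves $\Psi_r$ on $G'$. Then there are sets $Z_j\subseteq E_j$, for $j\in J$, such that:*

1. *every tour uses an edge of some $Z_j$;*
2. *the edges of each $Z_j$ can be assigned to their endpoints so that each vertex receives at most $2B$ of them.*

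*Proof.* We may assume that $H$ has a tour, so $n=|V(G')|\ge3$. The nodes of $G'$ fall into $\ell$ consecutive layers. Let $X_0,\dots,X_{\ell-1}$ be their indicators, and set the other node features to zero. For each free edge $e$ of $H$, give the first edge of $Q_e$ a variable weight $x_e$. Give all other edges weight $1$. Then $\Phi_\ell$ equals
$$f(x)=\sum_{\text{tours}}\ \prod_{j\in J}x_{e_j},$$
where $e_j$ is the edge of the tour in $E_j$. This polynomial is linear in the variables of each free layer.

**Step 1: the network as a protocol.** Fix a bag, and let $\xi_v^t$ collect the states of node $v$ in all rows. The layers (1) can be written as
$$
\xi_v^{t+1}=\Lambda_v^t\Big(\xi_v^t,\ \sum_{u\sim v}M_{uv}^t\big(\xi_v^t,\xi_u^t,W(u,v)\big),\ \sum_u\Gamma_u^t(\xi_u^t)\Big).
\tag{4}
$$
The output is a function of $\sum_u\Gamma_u^L(\xi_u^L)$, where $\Gamma_u^L$ is the identity.

To see this, let $M^t_{uv}$ list the horizontal messages of all rows. The vertical update reads only $\xi_v^t$. For $u\ne v$, the label $z(i,v,j,u)$ depends on $v$ only through the two bits $b=([v\in S_i],[v\in S_j])$. Let $\Gamma_u^t$ list the resulting values of $g^t$ for all triples $(i,j,b)$, with $0$ if no $v\neq u$ has bits $b$. Node $v$ selects its entries of the global sum, subtracts its own contribution, and adds the terms with $u=v$.

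Over all rounds, the maps $M_{uv}^t$ have at most $TdL\le B$ coordinates. The maps $\Gamma_u^t$ have at most $4T^2dL+Td\le5B^2$ coordinates.

We now fix one protocol and a product set $O$ of weight vectors. In the word regime the bag does not depend on $x$. We let $O$ consist of all vectors with entries in $[n^6]$.

In the real regime all maps in (4), and the output map, are piecewise $C^1$. Classify each $x$ by the selected bag and by a choice of valid $C^1$ piece for each of these maps. There are countably many classes, so by Baire's theorem one of them is dense in a nonempty open box $O$. Fix its bag and pieces. The resulting $C^1$ protocol computes $f$ on a dense subset of $O$, and hence on all of $O$.

In both regimes, two points of $O$ with the same protocol output have the same value of $f$.

**Step 2: combining changes.** For $Y\subseteq E_j$ with $j\in J$, let $V(Y)$ be the set of endpoints of its edges. Let $I(Y)$ be the set of interior nodes of the paths $Q_e$, $e\in Y$. The *transcript* $\tau_Y(x)$ records, for every round:

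- for each $v\in V(Y)$, the sum of the messages $M^t_{uv}$ that reach $v$ along these paths;
- the partial sum $\sum_{u\in I(Y)}\Gamma_u^t$, including $t=L$.

It has at most $B|V(Y)|+5B^2$ coordinates.

*Claim.* Let $J'\subseteq J$. For each $j\in J'$, suppose that $x^j$ agrees with $x$ outside a set $Y_j\subseteq E_j$ and that $\tau_{Y_j}(x^j)=\tau_{Y_j}(x)$. Let $x^*$ agree with $x^j$ on each $Y_j$, and with $x$ elsewhere. Then $x^*$ and $x$ have the same output.

First compare $x^j$ with $x$. By induction on $t$, all nodes outside $I(Y_j)$ have the same states in both runs, and the global sums agree. Indeed, nodes of $I(Y_j)$ have neighbors only along their own paths. Every contribution from these nodes, or from a changed weight, thus reaches the other nodes through a sum recorded in $\tau_{Y_j}$.

Next consider $x^*$. We show by induction that the nodes of $I(Y_j)$ have the same states as under $x^j$, and that all remaining nodes have the same states as under $x$. Assume this in round $t$. The messages along the paths of $Y_j$, and the global contribution of $I(Y_j)$, are then as under $x^j$. Their recorded sums are as under $x$, and all other contributions are also as under $x$. The global sum therefore agrees in all runs. So every node receives the same arguments in (4) as in the run it is compared with. The final global sums agree for the same reason, which proves the claim.

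**Step 3: a base point.** Call $Y$ *dense* if $|Y|>B|V(Y)|+5B^2$. We find $x\in O$ with the following property:

$(**)$ For every dense $Y$, some $x'\in O\setminus\{x\}$ agrees with $x$ outside $Y$ and has $\tau_Y(x')=\tau_Y(x)$.

In the real regime, consider the Jacobian of $\tau_Y$ with respect to the variables in $Y$. Its rank is bounded and lower semicontinuous, so it is locally constant on an open dense subset of $O$. Choose $x$ in all of these finitely many subsets. For dense $Y$ the rank is less than $|Y|$, and the constant rank theorem provides $x'$.

In the word regime, choose $x$ uniformly at random. Each coordinate of $\tau_Y$ takes at most $2n^2+1\le n^3$ values. Fix a dense $Y$ and the weights outside it. At most $n^{3|Y|}$ of the $n^{6|Y|}$ remaining choices have a transcript shared with no other choice. There are at most $n^{2y}$ sets $Y$ of size $y$. So $(**)$ fails with probability at most $\sum_{y\ge1}n^{2y}n^{-3y}<1$.

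**Step 4: the sets $Z_j$.** Assign distinct powers of two $\theta(v)$ to the vertices of $H$. For a free edge put
$$\omega(u,v)=\theta(\mathrm{root}(u))-\theta(\mathrm{root}(v)).$$
Since $|J|\ge2$, the two roots lie in different blocks, so $\omega(u,v)$ determines both. Since $H$ is reduced, $\omega$ is injective on each free layer. On every tour the values telescope:
$$
\sum_{j\in J}\omega(e_j)=0 .
\tag{5}
$$

Call a nonzero vector $\delta$ *silent in layer $j$* if $x+\delta\in O$ and $\tau_Y(x+\delta)=\tau_Y(x)$ for some $Y$ with $\operatorname{supp}\delta\subseteq Y\subseteq E_j$. Its *leading edge* is the edge of its support with the least value of $\omega$. Let $Z_j$ be the set of edges of $E_j$ that lead no silent vector.

No subset $Y$ of $Z_j$ is dense, since $(**)$ would give a silent vector whose leading edge lies in $Y$. It follows that $|Y|\le2By$, where $y=|V(Y)|$:

- if $y>8B$, then $|Y|\le By+5B^2\le2By$;
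- if $y\le8B$, then $|Y|\le y^2/4\le2By$, because $Y$ is bipartite.

Hall's theorem, applied with $2B$ copies of each vertex, gives statement 2.

**Step 5: every tour is met.** Suppose that a tour with free edges $e_j$ avoids all the sets $Z_j$. For each $j\in J$, choose a silent vector $\delta_j$ with leading edge $e_j$. For every $J'\subseteq J$, the point $x+\sum_{j\in J'}\delta_j$ lies in the product set $O$. By Step 2 it has the same output as $x$, and so the same value of $f$. Multilinearity gives
$$
0=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f\Big(x+\sum_{j\in J'}\delta_j\Big)
=\sum_{\text{tours }(e'_j)}\ \prod_{j\in J}\delta_j(e'_j).
$$
A nonzero term on the right has $\omega(e'_j)\ge\omega(e_j)$ for all $j$. By (5), both sides sum to zero over $j$, so all these inequalities are equalities. Injectivity of $\omega$ gives $e'_j=e_j$ for all $j$. The sum therefore equals $\prod_j\delta_j(e_j)\ne0$, a contradiction. ∎

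**Lemma B.3 (Hubs for tours).** *Assume the hypothesis of Theorem 4.5. Let $H$ be an $s$-ring with a realization of length at most $r$ that is a subgraph of $G$. Then there are lists of size at most $(4rB)^{s+|J|}$ such that every tour contains a vertex listed by all of its vertices.*

*Proof.* We use induction on $2s+|J|$. First delete all vertices that lie on no tour, and give them empty lists.

**Case 1: some $V_i$ is a source.** Each $v\in V_i$ has one predecessor and one successor. If $s=2$, let each vertex of $V_i$ list its successor, and let every other vertex list itself.

If $s\ge3$, delete $V_i$. Replace $E_{i-1}$ and $E_i$ by one free layer, consisting of the predecessor–successor pairs of the deleted vertices. Choose one deleted vertex for each pair. Distinct pairs get distinct vertices, so the new ring has a realization of the same length in $G$. This operation decreases $2s+|J|$ and preserves $s+|J|$. Apply the induction hypothesis, and give each deleted vertex the list of its successor. Every tour of $H$ projects to a tour of the new ring, and the hub of the latter serves the former.

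**Case 2: there is no source and $J=\emptyset$.** Then all layers are forward or all are backward. Each vertex lies on exactly one tour, and it lists the vertex of that tour in $V_0$.

**Case 3: there is no source and $|J|=1$.** The ring is rooted and has a single block. Each vertex lists its root.

**Case 4: there is no source and $|J|\ge2$.** The ring is rooted. In each free layer, keep one representative edge for every pair of roots that occurs. This gives a reduced rooted ring $H_0$ with a realization in $G$. Apply Lemma B.2 to it.

By statement 2, each $Z_j$ is a union of $2B$ sets that satisfy the forward condition and $2B$ sets that satisfy the backward condition. For each such set, form a ring $H_a$ from $H_0$ by replacing layer $j$ with that set and giving it the corresponding type. There are at most $4rB$ rings $H_a$, each with $|J|-1$ free layers. By statement 1, every tour of $H_0$ is a tour of some $H_a$.

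Let $R_a$ be the lists that induction provides for $H_a$. Taking roots in $H$, define
$$R(v)=\bigcup_a\big\{\mathrm{root}(u):u\in R_a(\mathrm{root}(v))\big\}.$$
These lists have size at most $4rB\cdot(4rB)^{s+|J|-1}$.

Let $C$ be a tour of $H$. Replace its free edges by their representatives, and join the endpoints of these edges to their roots. This yields a tour $C_0$ of $H_0$ with the same roots as $C$. The tour $C_0$ has a hub $u$ in some $H_a$, and $\mathrm{root}(u)$ lies on $C$. For each $v$ on $C$, the vertex $\mathrm{root}(v)$ lies on $C_0$, so $u\in R_a(\mathrm{root}(v))$. Hence $\mathrm{root}(u)\in R(v)$. ∎

*Proof of Theorem 4.5.* Fix $\ell\in\{3,\dots,r\}$ and choose $\lambda:V\to\mathbb Z_\ell$ uniformly at random. The classes of $\lambda$, with the edges between consecutive classes, form an $\ell$-ring. Declare all its layers free. Lemma B.3 gives lists $R_\lambda(v)$ of size at most $D=(4rB)^{2r}$.

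Let $R(v)$ consist of $v$ and of all $u$ such that, for some $\ell$,
$$\Pr[u\in R_\lambda(v)]\ge r^{-r-1}.$$
For each $\ell$, these probabilities sum over $u$ to at most $D$. Thus
$$|R(v)|\le1+(r-2)\,r^{r+1}D\le(4r^2B)^{2r}.$$

A given $\ell$-cycle is a tour with probability at least $\ell^{-\ell}$. One of its nodes $u$ is therefore its hub with probability at least $\ell^{-\ell-1}\ge r^{-r-1}$. This $u$ belongs to $R(v)$ for every $v$ on the cycle. ∎

### B.4 Proofs of Section 5

*Proof of Corollary 5.1.* Theorem 4.5 gives $1\Rightarrow2$, and Theorem 4.4 gives $2\Rightarrow3$. Since $\Psi_r$ is a polynomial GNN, $3\Rightarrow1$. Each implication changes the bound only polynomially, and a subgraph has at most $n$ nodes. The same argument therefore applies to the other two growth rates. ∎

*Proof of Corollary 5.2.* The nowhere dense case follows from Theorem 4.4 and $h_r\le\mathrm{wcol}_{\lfloor r/2\rfloor}$.

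For the lower bounds, take the $3$-ring with $|V_i|=m$ and three complete free layers. It is rooted and reduced. It has $m^3$ tours, and each edge lies on $m$ of them. Lemma B.2, applied to any realization, gives
$$m^2\le\sum_j|Z_j|\le3\cdot2B\cdot2m,$$
so $B\ge m/12$. The realization of length $3$ is $K_{m,m,m}$, which has $n=3m$. If $\mathcal C$ is not nowhere dense, then for some $\kappa$ and every $m$ it contains the realization with all $\ell_i=\kappa$. This graph has at most $3\kappa m^2$ nodes, and we take $r=3\kappa$. ∎

*Proof of Proposition 5.3.* The first implication follows from $h_r\le\mathrm{wcol}_{\lfloor r/2\rfloor}$. The second follows from Corollaries 5.1 and 5.2.

Let $\mathcal D$ be the class of graphs whose maximum degree is at most their girth. It is subgraph-closed and contains regular graphs of arbitrarily large degree [15], so it does not have bounded expansion. Let $G\in\mathcal D$. If its girth exceeds $r$, then $h_r(G)=1$. Otherwise its maximum degree is at most $r$, and balls of radius $r$ are hub lists of bounded size. Thus the first implication is strict.

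For $G\in\mathcal D$, let $G^\diamond$ be obtained by replacing each edge with two paths of length two. Let $\mathcal D^\diamond$ consist of all subgraphs of these graphs. Suppose that $G^\diamond$ contains $K_t$, for some $t\ge4$, with its edges replaced by paths of $\kappa$ edges. The branch nodes are then nodes of $G$. So $G$ has a node of degree at least $(t-1)/2$ and a cycle of length at most $3\kappa/2$. This gives $t\le3\kappa+1$, so $\mathcal D^\diamond$ is nowhere dense.

Each edge of $G$ gives a $4$-cycle of $G^\diamond$. Its hub $u$ differs from one endpoint $v$ of the edge, and $u\in R(v)$. The pair $(v,u)$ determines the edge. Hence $h_4(G^\diamond)\ge|E(G)|/|V(G)|$, which is unbounded on $\mathcal D$. ∎

*Proof of Proposition 5.4.* Take the disjoint union of $m$ triangles and $m$ hexagons, with constant features, so that $n=9m$. If $Tk<m$, then some triangle and some hexagon meet no super-node. In each row, their nine nodes start in the same state. By induction on the layers in (1), they remain in the same state, although their triangle counts differ. ∎
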